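# An exponential sample cost for additive and for sensitive Bayes covariant multi-class classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-class classification; Combining binary classifiers; Bayes covariance; Bradley–Terry model; Generative and discriminative learning; Sample complexity

**Abstract.** We study how much training data is needed when posteriors for $K\ge3$ classes are assembled from classifiers trained on subsets of the classes. We treat two families of systems, both containing the Bayes covariant method of Šuch and Barreda. The first adds the log-scores of modules, none of which sees all the classes. The second combines pairwise classifiers by any Bayes covariant method that satisfies a sensitivity condition. The components may be trained by arbitrary algorithms. We show that if such a system stays accurate when some classes are replaced by a fixed dummy class, then the likelihood ratios of overlapping classes can be learned one class at a time. Consequently, on multinomial logistic problems over $\{0,1\}^d$ with arbitrary feature distribution, a worst-case excess log-loss of $\varepsilon$ requires $\Omega(2^{(1-O(\sqrt\varepsilon))d})$ examples per class, with constants depending on $K$ and on the sensitivity. A non-covariant method of Wu, Lin and Weng needs a number linear in $d$. For $K=3$ the lower bound covers every symmetric Bayes covariant method. For $K\ge4$ we show that some hypothesis beyond covariance and symmetry is necessary.

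## 1. Introduction

Speech recognizers, diagnostic tools and image classifiers have to assign probabilities to many classes, often under priors different from those seen in training. A common design trains one binary classifier for each pair of classes and combines their outputs [1–3]. Much of its appeal is statistical. A classifier that sees two classes together can learn the boundary between them without modelling either class, which may be a far easier task [4].

Šuch and Barreda [5] proposed that combining should commute with a change of priors, and called this property Bayes covariance. They constructed a covariant method, denoted SB, and proved it unique for three classes under a symmetry condition. They valued it for drawing on all the pairwise classifiers, but they also observed that a very unlikely class can disturb the odds between the likely ones.

One may hope to cure this defect with better binary classifiers, for instance by clipping them, regularizing them, or training them with the combining method in mind. We show that in the worst case every cure costs nearly as much data as tabulating the class distributions. Our results, for $K\ge3$ classes, are as follows.

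- We consider *additive* systems, whose modules may each see up to $K-1$ classes, and all-vs-all systems with a *sensitive* Bayes covariant method, which need not be linear. From any such system we extract a learner that sees a single class. Its error on likelihood ratios is bounded by a constant times the error of the system on related problems (Theorems 1 and 2).
- On logistic problems over $\{0,1\}^d$, these systems need exponentially many examples to reach a small worst-case excess log-loss. The same holds for reaching an excess error rate below $c/d^2$ under all priors. With real features their worst-case risks decay no faster than $n^{-O(1/d)}$ in the sample size $n$ (Theorem 3).
- Pairwise logistic models combined by a method of Wu, Lin and Weng [3] need a number of examples linear in $d$ (Theorem 4). For $K\ge4$ an artificial symmetric covariant method can imitate this system, so our hypotheses cannot simply be omitted (Theorem 5).

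The closest earlier work compares generative and discriminative learning. Ng and Jordan [6] compared two particular algorithms. Goldberg [7] studied arbitrary learners that see one class each, and Long, Servedio and Simon [8] constructed a problem on which all such learners fail although a discriminative learner succeeds. Those results concern learners that never see two classes together. Our components are discriminative, and the loss arises from the way they are combined.

Daniely, Sabato and Shalev-Shwartz [9] compared multi-class reductions built on given binary hypothesis classes. On the positive side, exact pairwise information is known to suffice for decisions [10], and for Bayes classifiers when the class supports overlap fully [11]. We know of no earlier lower bound that separates two combining methods for all choices of pairwise learners.

## 2. Classification systems and their risks

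Let $\mathcal X$ be a finite feature space and let $K\ge3$. A *problem* is a tuple $\mathbf P=(P_1,\dots,P_K)$ of class distributions on $\mathcal X$. The training data are independent samples $D_1,\dots,D_K$, where $D_i$ consists of $n$ independent draws from $P_i$.

A *system* maps the training data and a point $x$ to a vector of log-scores $u\in\mathbb R^K$. Under priors $\pi$ it predicts the posterior proportional to $\pi_ie^{u_i}$. Its decision $\hat y$ is the first index maximizing this quantity. A system may depend on $n$ and $\mathcal X$, may use unlimited computation, and may use a random seed shared by all its parts. Expectations include the seed. Whenever we compare several runs of a system, they use the same seed.

Put $p_i=P_i(x)/\sum_jP_j(x)$ and $\hat p_i=e^{u_i}/\sum_je^{u_j}$. We consider the excess log-loss under equal priors and the excess error rate under the least favourable priors:

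$$L(\mathbf P)=\frac1K\,\mathbb E\sum_x\sum_iP_i(x)\log\frac{p_i}{\hat p_i},\tag{1}$$

$$\operatorname{Err}(\mathbf P)=\sup_\pi\ \mathbb E\sum_x\Big(\max_i\pi_iP_i(x)-\pi_{\hat y}P_{\hat y}(x)\Big).\tag{2}$$

Here $\pi$ ranges over all probability vectors.

The proofs use a third quantity, the error of the log-odds on the overlap of two classes. For $\tau\in\{1,\infty\}$ write $|t|_\tau=\min(|t|,\tau)$. This function is subadditive, and $|\lambda t|_\tau\le\lambda|t|_\tau$ for $\lambda\ge1$. Define

$$e_{ij}=u_i-u_j-\log\frac{P_i(x)}{P_j(x)},\qquad \Delta_\tau(\mathbf P)=\max_{i,j}\ \mathbb E\sum_x\min\big(P_i(x),P_j(x)\big)\,|e_{ij}|_\tau .\tag{3}$$

Terms of weight zero are omitted throughout.

**Lemma 1.** *Let $\phi(t)=2\log\cosh(t/2)$. For every system and every problem,*

$$\phi(\Delta_\infty)\le KL,\qquad \Delta_1\le8\sqrt{\operatorname{Err}}.\tag{4}$$

**Proof.** Let $\chi(t)=e^t-1-t\ge0$, and put $t_i=\log(\hat p_i/p_i)$ when $p_i>0$. Then $\sum_ip_i\chi(t_i)\le\sum_ip_i\log(p_i/\hat p_i)$. Also $t_i-t_j=e_{ij}$, and differentiation gives $\min_c[\chi(c+t)+\chi(c)]=\phi(t)$. Hence at each $x$,

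$$\sum_kP_k\log\frac{p_k}{\hat p_k}\ge\min(P_i,P_j)\,\phi(e_{ij}).$$

The weights $\min(P_i,P_j)$ have total mass at most one, and $\phi$ is even and convex with $\phi(0)=0$. Jensen's inequality gives the first bound.

For the second, let $\sigma(t)=1/(1+e^{-t})$, $r=P_i/(P_i+P_j)$ and $\hat r=\sigma(u_i-u_j)$. Take $\pi_j=a$ and $\pi_i=1-a$. If $a$ lies strictly between $r$ and $\hat r$, the excess error at $x$ is $(P_i+P_j)|r-a|$. Integrating over $a\in(0,1)$ gives

$$\mathbb E\sum_x\tfrac12(P_i+P_j)(\hat r-r)^2\le\operatorname{Err}.$$

Since $\sigma'(\ell+t)\ge e^{-|t|}\sigma'(\ell)$, we have $|\hat r-r|\ge\frac12r(1-r)|e_{ij}|_1$. Moreover $(P_i+P_j)r(1-r)\ge\frac12\min(P_i,P_j)$. Therefore

$$\min(P_i,P_j)\,|e_{ij}|_1\le4(P_i+P_j)|\hat r-r|,$$

and the Cauchy–Schwarz inequality finishes the proof. □

## 3. Additive systems and sensitive Bayes covariant methods

In an all-vs-all system the classifier for classes $i,j$ outputs probabilities $r_{ij}=1-r_{ji}\in(0,1)$. We work with the log-odds $s_{ij}=\log(r_{ij}/r_{ji})$, which have the opposite sign to the coordinates of [5]. *Pairwise learners* are arbitrary real functions

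$$s_{ij}=-s_{ji}=S_{ij}(D_i,D_j,x),\qquad i<j .$$

We do not require them to be good binary classifiers.

A *combining method* $M$ maps antisymmetric matrices $s$ to log-scores $u=M(s)$, defined up to a common additive constant. For $v\in\mathbb R^K$ let $(\partial v)_{ij}=v_i-v_j$. The method is *Bayes covariant* if

$$M(s+\partial v)=M(s)+v\quad\text{for all }s,v.\tag{5}$$

It is *symmetric* if it commutes with permutations of the classes. The SB method, also known as the row geometric mean [12], is

$$\operatorname{SB}(s)_i=\frac1K\sum_js_{ij}.\tag{6}$$

We generalize (6) in two directions. The first keeps the sum and allows larger components.

**Definition 1.** A system is *additive of order $m$* if

$$u=\sum_{B\subseteq\{1,\dots,K\},\ |B|\le m}F_B\big((D_i)_{i\in B},x\big)\tag{7}$$

for some functions $F_B$ with values in $\mathbb R^K$.

Every combining method that is linear in $s$ gives an additive system of order 2. Examples are SB, least squares with fixed weights on any connected graph of comparisons, and comparison with a baseline class [13]. Higher orders include logarithmic pools, with fixed weights, of experts trained on subsets of the classes. Such pools are the classical rules that commute with Bayesian updating [14].

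The second direction keeps pairwise learners and covariance, and drops linearity. Write $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$.

**Definition 2.** Let $\Lambda\ge1$. A combining method is *$\Lambda$-sensitive* if

$$\max_{i,j}|s'_{ij}-s_{ij}|\le\Lambda\operatorname{osc}\big(M(s')-M(s)\big)\tag{8}$$

whenever $s$ and $s'$ differ only in comparisons involving one class $k$.

Thus no change in the classifiers of a single class goes unnoticed. This is one way to quantify the wish that a method should use all the comparisons.

For example, let $M(s)$ minimize $\sum_{i<j}\rho_{ij}(s_{ij}-u_i+u_j)$, where $0<\alpha\le\rho_{ij}''\le\beta$. This method satisfies (5). Let $s,s'$ be as in Definition 2 and put $v=M(s')-M(s)$. Subtracting the two stationarity conditions at a class $i\ne k$ and using the mean value theorem, we get

$$w_{ik}(s'_{ik}-s_{ik})=\sum_{j\ne i}w_{ij}(v_i-v_j)\quad\text{with }w_{ij}\in[\alpha,\beta].$$

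So (8) holds with $\Lambda=(K-1)\beta/\alpha$. The SB method is the case $\rho_{ij}(t)=t^2$.

## 4. From an additive system to a one-class learner

Fix a point $\star\in\mathcal X$. A *dummy class* has the distribution $\delta_\star$ concentrated at that point. Its sample $D_\star=(\star,\dots,\star)$ is known in advance, so it can be supplied to a system at no cost. For distributions $P,Q$, let $\Delta_\tau[P,Q]$ be the largest value of $\Delta_\tau(\mathbf P)$ over problems with all $P_i\in\{P,Q,\delta_\star\}$.

A *one-class score* is a real function $G(D,x)$ of a single sample, a point, and possibly the seed. For independent samples $D$ from $P$ and $D'$ from $Q$, its error is

$$\Gamma_\tau[P,Q]=\mathbb E\sum_x\min\big(P(x),Q(x)\big)\,\Big|G(D,x)-G(D',x)-\log\frac{P(x)}{Q(x)}\Big|_\tau .\tag{9}$$

A one-class score gives pairwise learners $s_{ij}=G(D_i,x)-G(D_j,x)$, and SB reproduces these log-odds exactly. The next two theorems are converses of this observation. The first uses alternating sums over subsets, as in the Möbius inversion proof of the Hammersley–Clifford theorem [15].

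**Theorem 1.** *Let a system be additive of order $m$, where $1\le m<K$, and put $h=m+1$. There is a one-class score $G$ for samples of size $hn$ such that, for all $P$, $Q$ and $\tau$,*

$$\Gamma_\tau[P,Q]\le h2^h\,\Delta_\tau[P,Q].$$

**Proof.** Let $I=\{1,\dots,h\}$ and split the sample into blocks $D_1,\dots,D_h$ of size $n$. For $A\subseteq I$, let $u^A$ be the output at $x$ when each class $i\in A$ receives $D_i$ and all other classes receive $D_\star$. Define

$$G=-\sum_{\emptyset\ne A\subseteq I}(-1)^{|A|}u^A_{\min A}.\tag{10}$$

Each set $B$ in (7) omits some $i\in I$, and $F_B$ takes the same value for $A$ and $A\cup\{i\}$. Therefore

$$\sum_{A\subseteq I}(-1)^{|A|}u^A=0.\tag{11}$$

Now let each block $D_i$ be drawn from its own distribution $P_i\in\{P,Q\}$. Fix $x$ with $P(x),Q(x)>0$. Put $\ell_i=\log P_i(x)$, and put $z_i^A=u_i^A-\ell_i$ for $i\in A$. For each $j<h$, the signs of the sets with minimum $j$ add up to zero. Hence

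$$G-\ell_h=-\sum_{A\ne\emptyset}(-1)^{|A|}z^A_{\min A}.\tag{12}$$

For $i\in I$ define

$$R_i=\sum_{A\ni i}(-1)^{|A|}\big(z^A_{\min A}-z^A_i\big).\tag{13}$$

Since $h\ge2$, the signs of the sets containing $i$ also add up to zero. Together with (11), this gives

$$\sum_{A\ni i}(-1)^{|A|}z_i^A=\sum_{A\ni i}(-1)^{|A|}u_i^A=-\sum_{A\not\ni i}(-1)^{|A|}u_i^A .$$

Adding (12) and (13), we obtain

$$G-\ell_h+R_i=\sum_{A\not\ni i}(-1)^{|A|}u_i^A-\sum_{A\not\ni i,\ A\ne\emptyset}(-1)^{|A|}z^A_{\min A}.\tag{14}$$

The right-hand side involves neither $D_i$ nor $\ell_i$. So when block $i$ and its distribution are replaced, the change in $G-\ell_h$ is minus the change in $R_i$.

Start with a sample $D$ from $P$, and replace its blocks one at a time by those of an independent sample $D'$ from $Q$. Summing the $h$ changes expresses

$$G(D,x)-G(D',x)-\log\frac{P(x)}{Q(x)}$$

as a signed sum of $h\cdot2\cdot2^{h-1}$ terms of the form $z^A_{\min A}-z_i^A$.

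Each such term is the error $e_{\min A,\,i}$ of the system, trained on correctly distributed data from a problem with classes in $\{P,Q,\delta_\star\}$. The two classes being compared have distributions in $\{P,Q\}$, so their weight in (3) is at least $\min(P(x),Q(x))$. Each term therefore contributes at most $\Delta_\tau[P,Q]$ to (9). □

## 5. From a sensitive Bayes covariant method to a one-class learner

For nonlinear methods (11) is unavailable, and covariance takes its place. When the data of one class change, the odds between the other classes should stay the same. By covariance, a common shift of the comparisons of that class has this effect. By sensitivity, nothing else does.

**Theorem 2.** *Let a system combine arbitrary pairwise learners by a $\Lambda$-sensitive Bayes covariant method. Then the one-class score $G(D,x)=S_{1K}(D,D_\star,x)$ satisfies, for all $P$, $Q$ and $\tau$,*

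$$\Gamma_\tau[P,Q]\le10\Lambda(K-1)\,\Delta_\tau[P,Q].$$

**Proof.** Suppose that $s,s'$ differ only in comparisons involving $k$. Put $v=M(s')-M(s)$, and let $\mathbf 1_k$ be the $k$th unit vector. Applying (8) to $s$ and $s'-\partial(t\mathbf 1_k)$, and using (5), we get

$$|s'_{kj}-s_{kj}-t|\le\Lambda\operatorname{osc}(v-t\mathbf 1_k)\qquad\text{for all }j\ne k,\ t\in\mathbb R.\tag{15}$$

Draw $D,D_2,\dots,D_K$ from $P$ and $D'$ from $Q$, independently. Fix $x$ with $P(x),Q(x)>0$. We run the system four times. Classes $2,\dots,K-1$ always receive $D_2,\dots,D_{K-1}$, and the other two classes receive the following samples.

| Run | Class $1$ | Class $K$ |
|---|---|---|
| 1 | $D$ | $D_K$ |
| 2 | $D'$ | $D_K$ |
| 3 | $D$ | $D_\star$ |
| 4 | $D'$ | $D_\star$ |

Let $s^{(a)}$ be the matrix of run $a$. Let $\omega_a$ be the oscillation of $u_i-\log P_i(x)$ in that run, taken over all classes in runs 1 and 2, and over $i<K$ in runs 3 and 4.

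Runs 1 and 2 differ only in comparisons involving class 1. Apply (15) with $s=s^{(2)}$, $s'=s^{(1)}$ and $t=\log(P(x)/Q(x))$. This gives

$$\Big|s^{(1)}_{1K}-s^{(2)}_{1K}-\log\frac{P(x)}{Q(x)}\Big|\le\Lambda(\omega_1+\omega_2).\tag{16}$$

The learner for classes 2 and $K$ does not see class 1, so we may write

$$y=s^{(3)}_{2K}-s^{(1)}_{2K}=s^{(4)}_{2K}-s^{(2)}_{2K}.$$

Runs 1 and 3 differ only in comparisons involving $K$. Choose $t=v_K-v_1$ in (15). The oscillation on its right-hand side is then that of $(v_1,\dots,v_{K-1})$, which is at most $\omega_1+\omega_3$. Subtract the cases $j=1$ and $j=2$, and argue in the same way for runs 2 and 4. We obtain

$$|s^{(3)}_{1K}-s^{(1)}_{1K}-y|\le2\Lambda(\omega_1+\omega_3),\qquad |s^{(4)}_{1K}-s^{(2)}_{1K}-y|\le2\Lambda(\omega_2+\omega_4).\tag{17}$$

Since $G(D,x)=s^{(3)}_{1K}$ and $G(D',x)=s^{(4)}_{1K}$, inequalities (16) and (17) imply

$$\Big|G(D,x)-G(D',x)-\log\frac{P(x)}{Q(x)}\Big|\le\Lambda(3\omega_1+3\omega_2+2\omega_3+2\omega_4).$$

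Each $\omega_a$ is bounded by a sum of at most $K-1$ errors $|e_{1j}|$ between classes with distributions in $\{P,Q\}$. It remains to apply $|\cdot|_\tau$, multiply by $\min(P(x),Q(x))$, sum over $x$ and take expectations. □

## 6. The lower bound for logistic problems

Let $\mathcal X\subset\mathbb R^d$. A problem is *logistic* if

$$P_i(x)=\mu(x)\exp(\theta_i\cdot x+c_i),\qquad i=1,\dots,K,\tag{18}$$

for some positive function $\mu$. The posterior then follows the multinomial logistic model exactly, while the feature distribution is unrestricted. Let $L^*$ and $\operatorname{Err}^*$ be the suprema of (1) and (2) over all logistic problems on $\mathcal X$.

We will turn a one-class score into an estimator of $\log P(x)$ itself, by conditioning on one coordinate at a time. This telescoping device is familiar from approximate counting [16] and from density-ratio estimation [17]. A standard argument about unseen points shows that such an estimator cannot be accurate.

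**Lemma 2.** *Let $|\mathcal Y|=N\ge4n'$, and let $T(D,x)$ be a possibly randomized function of a sample of size $n'$ and a point. There is a distribution $P$ on $\mathcal Y$ such that, for $D$ and $X$ drawn independently from $P$,*

$$\mathbb E\,|T(D,X)-\log P(X)|_\tau\ge\frac14\min\Big(\tau,\log\frac N{4n'}\Big).$$

**Proof.** Choose a uniformly random set $H\subset\mathcal Y$ of size $2n'$. Let $P$ spread mass $1/2$ uniformly over $H$ and mass $1/2$ uniformly over its complement.

Condition on the seed, on $D$, and on which points of $D$ lie in $H$. Suppose that $D$ contains $a$ distinct points of $H$ and $b$ distinct points outside it. The rest of $H$ is then a uniformly random subset of the $U=N-a-b$ unseen points. For each unseen $x$,

$$\Pr(X=x,\ x\in H)=\frac{2n'-a}{4n'U}\ge\frac1{4U},\qquad \Pr(X=x,\ x\notin H)=\frac{N-2n'-b}{2(N-2n')U}\ge\frac1{4U}.$$

The value $T(D,x)$ is the same in both cases. The two values of $\log P(x)$ differ by $\log\frac{N-2n'}{2n'}\ge\log\frac N{4n'}$. The triangle inequality, summed over the unseen points, proves the bound on average over $H$. Hence it holds for some $H$. □

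**Theorem 3.** *Let $K\ge3$, and consider a system of either of the following kinds:*

- *an additive system of order $m$ with $1\le m<K$, in which case put $C=(m+1)2^{m+1}$;*
- *arbitrary pairwise learners with a $\Lambda$-sensitive Bayes covariant method, in which case put $C=10\Lambda(K-1)$.*

*(a) If $\mathcal X=\{0,1\}^d$ and $24Kn\le2^d$, then*

$$L^*\ge\frac1{800KC^2}\Big(1-\frac{\log_2(8Kn)}d\Big)^2,\qquad \operatorname{Err}^*\ge\frac1{(64Cd)^2}.\tag{19}$$

*(b) Let $d\ge3$ and $\nu=\lfloor(d-1)/2\rfloor$. For every $n$ there is a finite $\mathcal X\subset\mathbb R^d$ on which every such system has*

$$L^*\ge\frac{\gamma^2}{6K},\qquad\operatorname{Err}^*\ge\frac{\gamma^2}{64},\qquad\text{where }\gamma=\frac{(12Kn)^{-1/\nu}}{8C\nu}.\tag{20}$$

**Proof.** Let $\star=(0,\dots,0,1)$. In both cases we use a set $\mathcal Y\subset\mathcal X\cap\{x_d=0\}$ whose points are indexed by $z\in\{0,\dots,b-1\}^\nu$.

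- In case (a), take $b=2$, $\nu=d-1$ and the points $(z_1,\dots,z_\nu,0)$.
- In case (b), take $b=\lceil(12Kn)^{1/\nu}\rceil$ and the points $(z_1,z_1^2,\dots,z_\nu,z_\nu^2,0,\dots,0)$. Put $\mathcal X=\mathcal Y\cup\{\star\}$.

In both cases $b^\nu\ge12Kn$. For each $k\le\nu$ and each digit $a$, there is an affine function $f_{k,a}$ that is nonnegative on $\mathcal X$ and equals $(z_k-a)^2$ on $\mathcal Y$.

*Limits of logistic problems.* For a fixed system, $L$ is lower semicontinuous in $\mathbf P$ by Fatou's lemma. So is $\operatorname{Err}$, as a supremum of continuous functions. Hence $L\le L^*$ and $\operatorname{Err}\le\operatorname{Err}^*$ on the closure of the set of logistic problems. Let $\Delta^*_\tau$ be the supremum of $\Delta_\tau$ over this closure. Lemma 1 gives

$$\phi(\Delta^*_\infty)\le KL^*,\qquad\Delta_1^*\le8\sqrt{\operatorname{Err}^*}.\tag{21}$$

Let $R$ be any distribution on $\mathcal Y$, and let $R_a$ be $R$ conditioned on an event $\{z_k=a\}$ of positive probability. Put $\mu_t=R+t^{-1}\delta_\star+t^{-3}$. As $t\to\infty$, the normalizations of

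$$\mu_t(x),\qquad\mu_t(x)\,t^{-f_{k,a}(x)},\qquad\mu_t(x)\,t^{2x_d}$$

converge to $R$, $R_a$ and $\delta_\star$. Thus every problem with classes in $\{R,R_a,\delta_\star\}$ lies in the closure. By Theorem 1 or Theorem 2 there is a single score $G$, for samples of some size $n'\le Kn$, such that

$$\Gamma_\tau[R,R_a]\le C\Delta^*_\tau\quad\text{for all such }R,k,a.\tag{22}$$

*Telescoping.* Define $T(D,x)=G(D,x)-G((x,\dots,x),x)$. Let $P$ be any distribution on $\mathcal Y$ and draw $X$ from $P$. Let $P^k$ be $P$ conditioned on agreeing with $X$ in the digits $z_1,\dots,z_k$. Then $P^0=P$ and $P^\nu=\delta_X$. Given $X$, draw independent samples $D^k$ of size $n'$ from $P^k$. The sample $D^0$ is independent of $X$, and

$$T(D^0,X)-\log P(X)=\sum_{k=1}^\nu\Big[G(D^{k-1},X)-G(D^k,X)-\log\frac{P^{k-1}(X)}{P^k(X)}\Big].\tag{23}$$

Condition on the first $k-1$ digits of $X$, so that $X$ has distribution $R=P^{k-1}$. When its $k$th digit is $a$, we have $P^k=R_a$. Moreover $\min(R,R_a)$ equals $R$ on $\{z_k=a\}$ and vanishes elsewhere. The conditional expectation of $|\cdot|_\tau$ of the $k$th bracket is therefore exactly $\sum_a\Gamma_\tau[R,R_a]$. By (22) this is at most $bC\Delta_\tau^*$.

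It follows that $\mathbb E|T(D^0,X)-\log P(X)|_\tau\le\nu bC\Delta^*_\tau$ for every $P$. Lemma 2 now yields

$$\Delta_\tau^*\ge\frac1{4C\nu b}\min\Big(\tau,\log\frac{b^\nu}{4Kn}\Big).\tag{24}$$

*Conclusion.* The logarithm in (24) is at least $\log3>1$. In case (a) we obtain

$$\Delta^*_1\ge\frac1{8Cd},\qquad\Delta^*_\infty\ge\frac{\log2}{8C}\Big(1-\frac{\log_2(8Kn)}d\Big).$$

In case (b) we have $b\le2(12Kn)^{1/\nu}$, so $\Delta_\infty^*\ge\Delta_1^*\ge\gamma$. The function $\phi$ is increasing on $[0,\infty)$. On $[0,1]$ it satisfies $\phi''\ge1/3$, and so $\phi(t)\ge t^2/6$. Substituting in (21) and using $(\log2)^2/384>1/800$ proves (19) and (20). □

In particular, reaching $L^*\le\varepsilon$ on the cube requires

$$n\ge\frac1{24K}\,2^{(1-C\sqrt{800K\varepsilon})\,d}.\tag{25}$$

For the SB method we may take $C=24$. For $K=3$, Šuch and Barreda proved that SB is the only Bayes covariant method with their 3-symmetry property [5, Theorem 1]. For three classes, therefore, symmetry and covariance alone imply (25).

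The exponent in (25) is optimal as $\varepsilon\to0$. Let $\hat P_i(x)=(N_i(x)+1)/(n+2^d)$, where $N_i(x)$ counts the occurrences of $x$ in $D_i$. Apply SB to $s_{ij}=\log(\hat P_i/\hat P_j)$. By the chain rule, $L$ is at most the average of the expected divergences $\mathrm{KL}(P_i\Vert\hat P_i)$; compare [18]. Since $\mathbb E[P_i(x)/\hat P_i(x)]\le(n+2^d)/(n+1)$, Jensen's inequality gives $L^*\le2^d/n$.

## 7. Comparison to a previously published method

The cost in Theorem 3 is not caused by pairwise training. Consider the first method of Wu, Lin and Weng [3], called WLW1 in [5] and shown there not to be Bayes covariant. It returns the probability vector $\hat p$ satisfying

$$\sum_{j\ne i}(r_{ij}\hat p_j-r_{ji}\hat p_i)=0,\qquad i=1,\dots,K.\tag{26}$$

We set $u_i=\log\hat p_i$. Thus the classifiers are combined once, and new priors are applied afterwards.

**Theorem 4.** *Let $\mathcal X\subset\mathbb R^d$ be finite, $0<\eta<1/2$ and $n\ge d/\eta^4$. There are pairwise learners for which WLW1 has*

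$$L^*=O\big(K\eta\log(K/\eta)\big),\qquad\operatorname{Err}^*=O(K^2\eta),\tag{27}$$

*with absolute implied constants.*

**Proof.** For classes $i<j$, choose a function $f(x)=\sigma(\theta\cdot x+c)$ minimizing, to within $\eta^2$, the empirical loss

$$\frac1{2n}\sum_{x\in D_i}(1-f(x))^2+\frac1{2n}\sum_{x\in D_j}f(x)^2 .$$

In a logistic problem the function $r^*_{ij}=P_i/(P_i+P_j)$ belongs to this family. The population loss of $f$ exceeds that of $r^*_{ij}$ by $\sum_x\frac12(P_i+P_j)(f-r_{ij}^*)^2$.

For a family of sets of VC dimension $v\ge1$, the expected maximal deviation between empirical and true probabilities is $O(\sqrt{v/n})$ [19, Theorem 8.3.23]. The superlevel sets of $f^2$ and $(1-f)^2$ are halfspaces or trivial sets, a family of VC dimension at most $d+1$. Integrating over the levels shows that the expected maximal deviation of the loss is $O(\eta^2)$. So the expected excess loss of the chosen $f$ is also $O(\eta^2)$.

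Let $r_{ij}$ be any number in $[\eta,1-\eta]$ within $2\eta$ of $f(x)$, for example the clipped value. By the Cauchy–Schwarz inequality,

$$\mathbb E\sum_x(P_i+P_j)\,|r_{ij}-r^*_{ij}|=O(\eta).\tag{28}$$

Fix $x$. Put $w=\hat p-p$, $A=\{i:w_i>0\}$ and $V=\sum_{i\in A}w_i=\sum_{j\notin A}|w_j|$. Summing (26) over $i\in A$ gives

$$\sum_{i\in A,\,j\notin A}\big(r_{ji}|w_i|+r_{ij}|w_j|\big)=\sum_{i\in A,\,j\notin A}(p_i+p_j)(r_{ij}-r^*_{ij}).$$

If $V>0$, each term on the left is at least $\min(|w_i|,|w_j|)\ge|w_i||w_j|/V$, so the left side is at least $V$. Hence in all cases $V\le\sum_{i<j}(p_i+p_j)|r_{ij}-r^*_{ij}|$. With $\bar P=\frac1K\sum_iP_i$, (28) gives

$$\mathbb E\sum_x\bar P(x)V(x)=O(K\eta).\tag{29}$$

Equation (26) implies $(K-1)\hat p_i\ge\eta(1-\hat p_i)$, so $\hat p_i\ge\eta/K$. When $p_i>\hat p_i$, it follows that

$$p_i\log(p_i/\hat p_i)\le(p_i-\hat p_i)\big(1+\log(K/\eta)\big).$$

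Thus $\mathrm{KL}(p\Vert\hat p)\le V(1+\log(K/\eta))$, and (29) gives the bound on $L^*$.

Finally, suppose that under priors $\pi$ the Bayes decision $y$ differs from $\hat y$. Then

$$\pi_yp_y-\pi_{\hat y}p_{\hat y}\le\pi_y|w_y|+\pi_{\hat y}|w_{\hat y}|\le V.$$

Multiplying by $K\bar P(x)$ and using (29) gives the bound on $\operatorname{Err}^*$. □

With four or more classes, covariance and symmetry leave enough freedom to imitate this system. The idea is to round the pairwise outputs so that they can be recovered from their sums around triangles, which do not depend on the priors.

**Theorem 5.** *Let $K\ge4$ and $0<\eta<1/2$. There is a symmetric Bayes covariant method, polynomial in $s$ and depending only on $K$ and $\eta$, for which the conclusion of Theorem 4 holds.*

**Proof.** Choose disjoint finite sets $W_{ij}\subset\mathbb R$, for $i<j$, whose union is linearly independent over $\mathbb Q$. Choose them so that $\sigma(W_{ij})\subset[\eta,1-\eta]$ and every point of $[0,1]$ is within $2\eta$ of $\sigma(W_{ij})$. The learners of Theorem 4 may then be taken to output $s_{ij}\in W_{ij}$. Let $\mathcal W$ be the finite set of resulting matrices. It suffices to reproduce WLW1 on $\mathcal W$.

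The linear map $\Pi s=s-\partial\operatorname{SB}(s)$ vanishes on every $\partial v$ and commutes with permutations. It also preserves the triangle sums $s_{ij}+s_{jk}+s_{ki}$. For $s\in\mathcal W$, linear independence shows that the value of a triangle sum determines both the triangle and its three entries. For $K\ge4$, only the identity permutation maps every triangle to itself. So the points $g\Pi s$, with $g$ a permutation and $s\in\mathcal W$, are all distinct.

By interpolation there is a polynomial map $\Psi$ with

$$\Psi(g\Pi s)=g\big(\log\hat p(s)-\operatorname{SB}(s)\big)$$

at these points, where $\hat p(s)$ solves (26). Replacing $\Psi(z)$ by the average of $g^{-1}\Psi(gz)$ over all $g$ keeps these values and makes $\Psi$ commute with permutations. Then $M=\operatorname{SB}+\Psi\circ\Pi$ is symmetric, satisfies (5), and agrees with WLW1 on $\mathcal W$. □

Taking countable dense sets $W_{ij}$, and setting $\Psi=0$ away from the prescribed points, gives a single discontinuous method that serves every $\eta$. These constructions mark the limits of Theorem 3 and are not meant for use.

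## 8. Practical considerations

Two remedies for the instability of SB have been proposed [5,20]. The first clips the pairwise probabilities. Clipping is part of a pairwise learner, so Theorem 3 applies to it, as it does to any regularization or recalibration carried out pair by pair. The second deletes classes that lose some comparison heavily. It is not covered by our theorem, but it gives up covariance, because the set of deleted classes depends on the priors.

The usual combining methods all agree with SB when the pairwise outputs satisfy the Bradley–Terry equations, that is, when $s=\partial v$. Pairwise learners whose outputs always satisfy these equations are therefore subject to Theorem 3, whichever of these methods is used. Efficient pairwise learners must be allowed to contradict one another.

Theorem 3 also applies when logits are averaged across sites, each of which lacks data from some fixed class. For additive systems the dividing line is exact. Modules that see $K-1$ classes need exponentially many examples, whereas one module that sees all $K$ classes can run the system of Theorem 4.

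The lower bounds are worst-case statements with small constants, and they do not conflict with the favourable experiments in [5,20]. They use the freedom of $\mu$ in (18), which a Gaussian model removes, and they use a class that is well separated from the others. They do not cover features learned jointly from all the training classes. Nor do they bound the error rate under the training priors alone.

## 9. Conclusion

We have shown that additive systems in which no module sees every class, and all-vs-all systems with a sensitive Bayes covariant method, implicitly model each class separately. On logistic problems this costs exponentially many examples in the worst case, however the components are trained. The result applies to the method of Šuch and Barreda for every $K\ge3$, and to every symmetric covariant method for $K=3$. The practical aim behind covariance, to combine once and change the priors later, remains attainable: on the same problems WLW1 achieves it with a sample size linear in the dimension. It remains open to characterize the covariant methods that admit efficient pairwise learners.

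## References

[1] D. Price, S. Knerr, L. Personnaz, G. Dreyfus, Pairwise neural network classifiers with probabilistic outputs, in: Advances in Neural Information Processing Systems 7, 1995, pp. 1109–1116.

[2] T. Hastie, R. Tibshirani, Classification by pairwise coupling, Ann. Stat. 26 (2) (1998) 451–471.

[3] T.-F. Wu, C.-J. Lin, R.C. Weng, Probability estimates for multi-class classification by pairwise coupling, J. Mach. Learn. Res. 5 (2004) 975–1005.

[4] V. Vapnik, The Nature of Statistical Learning Theory, Springer, 1995.

[5] O. Šuch, S. Barreda, Bayes covariant multi-class classification, Pattern Recognit. Lett. (2016), doi:10.1016/j.patrec.2016.08.014.

[6] A.Y. Ng, M.I. Jordan, On discriminative vs. generative classifiers: A comparison of logistic regression and naive Bayes, in: Advances in Neural Information Processing Systems 14, 2002.

[7] P.W. Goldberg, Some discriminant-based PAC algorithms, J. Mach. Learn. Res. 7 (2006) 283–306.

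[8] P.M. Long, R.A. Servedio, H.U. Simon, Discriminative learning can succeed where generative learning fails, Inf. Process. Lett. 103 (4) (2007) 131–135.

[9] A. Daniely, S. Sabato, S. Shalev-Shwartz, Multiclass learning approaches: A theoretical comparison with implications, in: Advances in Neural Information Processing Systems 25, 2012.

[10] S. Ahn, A. Özgür, M. Pilanci, Global multiclass classification and dataset construction via heterogeneous local experts, arXiv:2005.10848, 2020.

[11] P. Patrone, A. Kearsley, Probabilistic consistency in machine learning and its connection to uncertainty quantification, arXiv:2507.21670, 2025.

[12] G. Crawford, C. Williams, A note on the analysis of subjective judgment matrices, J. Math. Psychol. 29 (4) (1985) 387–405.

[13] C.B. Begg, R. Gray, Calculation of polychotomous logistic regression parameters using individualized regressions, Biometrika 71 (1) (1984) 11–18.

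[14] C. Genest, A characterization theorem for externally Bayesian groups, Ann. Stat. 12 (3) (1984) 1100–1105.

[15] G.R. Grimmett, A theorem about random fields, Bull. Lond. Math. Soc. 5 (1973) 81–84.

[16] M.R. Jerrum, L.G. Valiant, V.V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theor. Comput. Sci. 43 (1986) 169–188.

[17] B. Rhodes, K. Xu, M.U. Gutmann, Telescoping density-ratio estimation, in: Advances in Neural Information Processing Systems 33, 2020.

[18] N. Palmer, P.W. Goldberg, PAC classification based on PAC estimates of label class distributions, arXiv:cs/0607047, 2006.

[19] R. Vershynin, High-Dimensional Probability, first ed., Cambridge University Press, 2018.

[20] O. Šuch, P. Tarábek, K. Bachratá, A. Tinajová, Pairwise coupling of convolutional neural networks for better explicability of classification systems, arXiv:1911.03645, 2019.
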